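# Limits of Uniform Efficiency for Imputation under Item Nonresponse and Unknown Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression imputation can attain the semiparametric efficiency bound for a mean at each fixed distribution, without smoothness of the propensity score or the conditional variance. We study how closely any estimator can approach the bound uniformly. The outcome is bounded and missing at random, the covariate density on $[0,1]^d$ is bounded above and below, and the regression function lies in a Sobolev ball of integer order $\ell>d/2$. The conditional variance is any measurable function with values in $[v_-,v_+]$, where $0<v_-<v_+$.

If the propensity score is only known to be at least a positive constant $c\le v_-/v_+$, the minimax ratio of mean squared error to the efficiency bound converges to $(v_-+v_+)^2/(4v_-v_+)$. Undersmoothed kernel ridge regression imputation attains this limit. If the inverse propensity score also lies in a Sobolev ball of order $s>0$, and $\ell\ge 2s+d/2$, the minimax ratio exceeds one by a term of exact order $n^{-s/(d-s)}$ for $s<d/4$ and $n^{-2s/(2s+d)}$ for $s>d/4$. Among estimators linear in the outcomes, the best order is only $n^{-s/(s+d)}$.

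## 1. Introduction

Regression imputation is a standard way to estimate a mean when some outcomes are missing. Its usual benchmark is the semiparametric variance bound $\sigma^2$ of Robins, Rotnitzky and Zhao (1994) and Hahn (1998). Cheng (1994) attained the bound by kernel smoothing, and Han and Ding (2026) give a recent treatment of least squares imputation. Wang and Kim (2021) study kernel ridge regression (KRR) imputation, obtain $\sigma^2$ as its asymptotic variance, and build confidence intervals by estimating $\sigma^2$. Their theorem places no smoothness condition on the propensity score or the conditional variance. Hirshberg, Maleki and Zubizarreta (2019) prove a closely related efficiency theorem.

These efficiency statements concern one distribution at a time. Ritov and Bickel (1990), Robins and Ritov (1997) and Robins et al. (2009) show that information bounds can be unattainable because the $\sqrt n$ rate itself fails. That does not happen when the regression function has more than $d/2$ derivatives. Armstrong and Kolesár (2021) derive optimal linear estimators given the design and the variance function. Mou et al. (2023) obtain instance-dependent risk bounds for kernel methods that are sharp up to constant factors, using an estimate of the variance function under heteroscedasticity. In other semiparametric models, Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) find that the minimax excess over the information bound has the order of a nonparametric squared-error risk.

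In this paper we ask how far the efficiency theorem of Wang and Kim can be strengthened, by any estimator, toward a uniform guarantee. Under the boundedness conditions of Section 3, there are three answers.

1. With no smoothness of the propensity score, no estimator is uniformly efficient, provided that the overlap constant is at most the ratio $v_-/v_+<1$ of the variance bounds. We find the exact loss and show that KRR imputation is minimax. A Wald interval supplied with the true $\sigma^2$ undercovers in the worst case.
2. With $s>0$ derivatives of the inverse propensity score and at least $2s+d/2$ derivatives of the regression function, we find the minimax order of the excess risk, apart from a logarithm at $s=d/4$. Below $d/4$ it is $n^{-s/(d-s)}$, which is larger than the nonparametric risk.
3. In the same model, every estimator linear in the outcomes is polynomially worse in excess risk. This includes KRR imputation with any kernel and penalty chosen without using the outcomes.

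We are not aware of earlier versions of these results, but several ingredients are classical. The constant in the first is the Kantorovich constant, which measures the worst inefficiency of unweighted least squares (Tukey, 1948; Bloomfield and Watson, 1975). Here it applies to all estimators, and the benchmark is $\sigma^2$. Our priors are random perturbations on small cubes, as in Robins et al. (2009). Three-valued outcomes are also used for variance lower bounds by Aronow and Lopatto (2026). Our optimal estimator combines weighting based on squared residuals (Carroll, 1982) with high-resolution projection kernels (Robins et al., 2008).

Section 2 gives the setup and the estimators, Section 3 states the theorems, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Setup and Proposed Method

We observe independent and identically distributed vectors $(x_i,\delta_i,\delta_iy_i)$, $i=1,\dots,n$. Here $X\in[0,1]^d$, and the response indicator $\delta$ is independent of $Y$ given $X$. The target is $\theta=E(Y)$. Write
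$$
m(x)=E(Y\mid x),\quad v(x)=\operatorname{Var}(Y\mid x),\quad \pi(x)=P(\delta=1\mid x),\quad \omega=1/\pi,\quad \varepsilon=y-m(x).
$$
Let $\mathbb P_n$ denote the sample average. The oracle estimator $\tilde\theta=\mathbb P_n(m+\delta\omega\varepsilon)$ is unbiased with variance $\sigma^2(P)/n$, where
$$
\sigma^2(P)=\operatorname{Var}\{m(X)\}+E\{v(X)/\pi(X)\}.
$$
We measure an estimator over a class $\mathcal Q$ of distributions by
$$
\mathcal R_n(\hat\theta,\mathcal Q)=\sup_{P\in\mathcal Q}\frac{nE_P(\hat\theta-\theta)^2}{\sigma^2(P)} .
$$
An estimator is *linear* if it equals $n^{-1}\sum_i\delta_i\gamma_iy_i$, with weights depending only on $(x_1,\delta_1),\dots,(x_n,\delta_n)$.

### 2.1 KRR imputation

Let $\mathcal H$ be the Sobolev space $W_2^\ell$ on $[0,1]^d$ with any equivalent Hilbert norm, where $\ell>d/2$ is an integer. The KRR imputation estimator is
$$
\hat\theta_I=\mathbb P_n\{\delta y+(1-\delta)\hat m\},\qquad
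\hat m=\arg\min_{q\in\mathcal H}\Big[\sum_{i=1}^n\delta_i\{y_i-q(x_i)\}^2+\lambda\|q\|_{\mathcal H}^2\Big].
$$
Put $\nu=\lambda/n$, and let $g\in\mathcal H$ be the solution of
$$
\mathbb P_n\delta gq+\nu\langle g,q\rangle_{\mathcal H}=\mathbb P_n(1-\delta)q\qquad\text{for all }q\in\mathcal H. \tag{1}
$$
Take $q=\hat m$ in (1), and test the normal equation of $\hat m$ against $g$. This gives the known weighting form $\hat\theta_I=\mathbb P_n\delta\gamma y$ with $\gamma=1+g$ (compare Hirshberg et al., 2019).

We estimate the variance with these weights in place of an estimated inverse propensity score, in the spirit of Armstrong and Kolesár (2021). Let $\check m$ be the respondent mean within each cube of a regular grid of $\lceil\log n\rceil^d$ cubes, or zero if the cube has no respondent. Set
$$
\hat V=\frac{1}{n(n-1)}\sum_{i=1}^n(\hat\eta_i-\mathbb P_n\hat\eta)^2,\qquad
\hat\eta_i=\check m(x_i)+\delta_i\gamma(x_i)\{y_i-\check m(x_i)\}. \tag{2}
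$$

### 2.2 A nonlinear correction

Suppose that $\omega$ has smoothness $s>0$, and define
$$
\rho_n=\begin{cases}n^{-s/(d-s)},&s<d/4,\\ (\log n/n)^{1/3},&s=d/4,\\ n^{-2s/(2s+d)},&s>d/4.\end{cases}
$$
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2([0,1]^d)$. Let $\mathcal V_j$ be the space of piecewise polynomials of degree less than $\ell$ on the dyadic cubes of side $2^{-j}$, and let $\Pi_j$ be the orthogonal projection onto it. The projection $D_j=\Pi_j-\Pi_{j-1}$ has kernel $D_j(x,x')$.

Let $j_0$ be the smallest integer with $k=2^{j_0d}\ge n^{d/(2s+d)}$, and $J$ the smallest with $2^{-Js}\le\rho_n$. Let $c$ be the constant in [B1] and [B3] below. A subsample of size $N$ is *regular* at level $j_0$ if each of the $k$ cubes contains at most $2N/(ck)$ of its points and
$$
\mathbb P_N\delta q^2\ge (c^2/2)\|q\|^2\qquad\text{for all }q\in\mathcal V_{j_0}.
$$

Split the sample into two halves. For each half, compute a function $w$ from the other half, which is divided into three nearly equal parts.

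1. On the first part, let $\tilde m$ be the least squares fit of $y$ in $\mathcal V_{j_0}$ among respondents. Let $\tilde\omega\in\mathcal V_{j_0}$ solve $\mathbb P_N\delta\tilde\omega q=\mathbb P_Nq$ for all $q\in\mathcal V_{j_0}$. Define $S=\tilde\omega(x)\{y-\tilde m(x)\}^2$.
2. On the second part, let $\tilde p$ be the least squares fit of $S$ in $\mathcal V_{j_0}$ among respondents.
3. On the third part, with $\tau>0$ a small constant, set
$$
w(\cdot)=-\sum_{j=j_0+1}^{J}\frac{\tau_j}{N}\sum_i\delta_i\{S_i-\tilde p(x_i)\}D_j(x_i,\cdot),\qquad \tau_j=\frac{\tau2^{-2js}}{\rho_n}. \tag{3}
$$

On the half itself, let $\hat m$ now be the least squares fit of $y$ in $\mathcal V_{j_0}$ among respondents, and compute
$$
\mathbb P_N\{\delta y+(1-\delta)\hat m\}+\mathbb P_N\delta w(y-\hat m). \tag{4}
$$
The fits in steps 1 and 2, and the value (4), are set to zero if their subsample is not regular. The corrected estimator $\hat\theta_C$ is the average of the two values of (4), weighted by the sizes of the halves. The correction moves weight away from respondents whose neighbours have large squared residuals.

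## 3. Main Theory

Fix constants $0<c<1/2$, $R>2$ and $0<v_-<v_+<1$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

- **[B1]** $X$ has a density $f$ with $c\le f\le1/c$.
- **[B2]** $|Y|\le1$, $\|m\|_{W_2^\ell}\le R$, and $v_-\le v\le v_+$.
- **[B3]** $\pi\ge c$.
- **[B4]** $\ell$ is an integer with $\ell>d/2$.

For $s>0$, let $\mathcal P_s=\{P\in\mathcal P:\|\omega\|_{W_2^s}\le R\}$. We use the usual Sobolev–Slobodeckij norms, under which the function $1$ has norm one.

Conditions [B2]–[B4] are uniform versions of [A2]–[A4] of Wang and Kim (2021), with a bounded outcome and a positive variance. Condition [B1] replaces their eigenfunction condition. No smoothness is required of $f$ or $v$. All our lower bounds use uniform $X$ and constant $m$, so further smoothness of $f$ or $m$ would not remove them.

**Theorem 1.** *Let*
$$
\kappa=\frac{(v_-+v_+)^2}{4v_-v_+}.
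$$
*If $\lambda=n^{-a}$ with $0<a<2\ell/d-1$, then $\limsup_n\mathcal R_n(\hat\theta_I,\mathcal P)\le\kappa$. If also $c\le v_-/v_+$, then*
$$
\lim_{n\to\infty}\inf_{\hat\theta}\mathcal R_n(\hat\theta,\mathcal P)=\lim_{n\to\infty}\mathcal R_n(\hat\theta_I,\mathcal P)=\kappa,
$$
*where the infimum is over all estimators.*

The penalty $\lambda=n^{1-\ell}$ of Wang and Kim is in this range when $d=1$ and $\ell\ge2$. Theorem 1 is compatible with efficiency at each fixed distribution, because the least favourable distributions change with $n$.

The loss comes from not knowing $\pi$. If $\pi$ were known, one could replace $m$ in $\tilde\theta$ by a cross-fitted version of $\check m$. The resulting errors are conditionally centred with uniformly vanishing variance, so the ratio would tend to one. Thus knowledge of the propensity score leaves $\sigma^2$ unchanged (Hahn, 1998), but it determines whether $\sigma^2$ can be attained uniformly.

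The next theorem gives the consequences for variance estimation.

**Theorem 2.** *Let $\lambda$ be as in Theorem 1, and let $\Phi$ be the standard normal distribution function.*

*(i) For every $n$ and every positive estimator $\hat\sigma^2$,*
$$
\sup_{P\in\mathcal P}P\Big(\Big|\log\frac{\hat\sigma^2}{\sigma^2(P)}\Big|\ge\log\frac{1+c}{2\sqrt c}\Big)\ge\frac12 .
$$

*(ii) If $c\le v_-/v_+$, then for every sequence of estimators and every $z>0$,*
$$
\limsup_{n\to\infty}\inf_{P\in\mathcal P}P\big(|\hat\theta-\theta|\le z\sigma(P)/\sqrt n\big)\le2\Phi(z/\sqrt\kappa)-1,
$$
*with equality for $\hat\theta_I$.*

*(iii) With $\hat V$ from (2), $(\hat\theta_I-\theta)/\hat V^{1/2}$ converges in distribution to $N(0,1)$ uniformly over $\mathcal P$.*

For example, let $v_+/v_-=4$ and $c=1/4$. Then $\kappa=25/16$, and a nominal 95% interval using the exact value of $\sigma^2$ has worst-case limiting coverage of about 88% at best. Uniformly valid Wald inference remains possible by (iii), but the variance estimator must follow the actual weights.

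Any positive smoothness of $\omega$ removes the first-order loss in the range covered below. The next two theorems say how quickly.

**Theorem 3.** *Let $s>0$. There are positive constants $c_1$ and $C_1$ such that the following hold for all large $n$.*

*(i) Every estimator satisfies $\mathcal R_n(\hat\theta,\mathcal P_s)\ge1+c_1\rho_n$ if $s\ne d/4$, and $\mathcal R_n(\hat\theta,\mathcal P_s)\ge1+c_1n^{-1/3}$ if $s=d/4$.*

*(ii) If $\ell\ge2s+d/2$ and $\tau$ is small enough, depending only on the constants of the model, then $\mathcal R_n(\hat\theta_C,\mathcal P_s)\le1+C_1\rho_n$.*

**Theorem 4.** *Let $s>0$. There is $c_2>0$ such that, for all large $n$, every linear estimator satisfies*
$$
\mathcal R_n(\hat\theta,\mathcal P_s)\ge1+c_2n^{-s/(s+d)}.
$$
*If $\ell\ge2s+d/2$, a linear imputation estimator satisfies $\mathcal R_n(\hat\theta,\mathcal P_s)\le1+O(n^{-s/(s+d)})$.*

The proofs explain the exponents as follows. Let $\pi$ and $\pi v$ oscillate together on $k$ cubes, with amplitudes $\alpha$ and $\beta\ge8\alpha$. This lowers $\sigma^2$ by an amount of order $\alpha\beta$. An estimator that learns the pattern from the squared residuals recovers at most order $(n/k)\beta^4$. Smoothness limits $\alpha$ to order $k^{-s/d}$, and [B2] limits $\beta$ to a constant.

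For $s<d/4$, the difference is largest with $\beta$ constant and $k\asymp n^{d/(d-s)}$. There are then more cubes than observations, and the information comes from the rare cubes containing two respondents. A linear estimator can learn the pattern only from the response indicators, and recovers at most order $(1+n/k)\alpha^2$.

## 4. Discussion

When $c\le v_-/v_+$, KRR imputation has the best possible worst-case efficiency over $\mathcal P$, although that efficiency is below one. Over $\mathcal P_s$ with $\ell\ge2s+d/2$, its excess risk can be improved by a power of $n$, and the optimal order requires weights that depend on the outcomes. Both findings rest on a rough variance function. Our examples use three outcome values, since the variance of a binary outcome is determined by its mean.

Several questions remain. At $s=d/4$ our bounds differ by a factor $(\log n)^{1/3}$. For $d/2<\ell<2s+d/2$ we prove only the lower bounds in Theorems 3 and 4. We have not found the minimax constant when $c>v_-/v_+$. The estimator $\hat\theta_C$ uses $s$ and the constants of the model, and we have not studied it numerically. Finally, parts (i) and (ii) of Theorem 2 concern the target $\sigma^2$ of the entropy-based variance estimator of Wang and Kim. They do not determine the coverage of that particular interval.

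## Appendix

### A. Preliminaries

Constants $C$ do not depend on $n$ or $P$, and all limits are uniform over the model. On a subsample of size $N\asymp n$, write $\|q\|_N^2=\mathbb P_N\delta q^2$. Note that $c^2\|q\|^2\le E\delta q^2\le\|q\|^2/c$.

With $k=2^{jd}$ and $Q$ ranging over the cubes of level $j$, we use three standard inequalities:
$$
k^{-1}\sum_Q\sup_Q|q-\Pi_jq|^2\le Ck^{-2\ell/d}\|q\|_{\mathcal H}^2, \tag{A.1}
$$
$$
\sum_{j\ge0}2^{2js}\|q-\Pi_jq\|^2\le C\|q\|_{W_2^s}^2\qquad(0<s<\ell), \tag{A.2}
$$
$$
\sup_Q|q|^2\le Ck\int_Qq^2\qquad(q\in\mathcal V_j). \tag{A.3}
$$
The first is the Bramble–Hilbert lemma combined with Sobolev embedding (Dupont and Scott, 1980). The second follows from it because $W_2^s$ is the real interpolation space $(L_2,W_2^\ell)_{s/\ell,2}$. The third is equivalence of norms on polynomials.

Apply Bernstein's inequality to the count and to each Gram matrix entry in each cube. It shows that a subsample is irregular at level $j$ with probability at most $Ck\exp\{-N/(Ck)\}$. We use regularity only when $N/k$ grows as a power of $n$, so this probability is smaller than every power of $1/n$. On a regular subsample, (A.1) gives
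$$
\|q-\Pi_jq\|_N\le Ck^{-\ell/d}\|q\|_{\mathcal H}. \tag{A.4}
$$

Finally, let $\mathcal B$ be the unit ball of a Hilbert space of functions, with $\|q\|_\infty\le C\sqrt k$ on $\mathcal B$. For a function $\psi$ of one observation, put $Z(\psi)=\sup_{q\in\mathcal B}|(\mathbb P_N-E)\psi q|$. This is the norm of an average of independent centred vectors in the dual space. Hence
$$
EZ(\psi)^2\le C(k/N)E\psi^2. \tag{A.5}
$$

### B. Proofs of Theorems 1 and 2

**A uniform linearization.** Choose $j$ with $2^{-2j\ell}\asymp\nu$. Then $k\asymp n^{(1+a)d/(2\ell)}$, and this exponent is less than one. Define
$$
\|q\|_\nu^2=E\delta q^2+\nu\|q\|_{\mathcal H}^2,\qquad \|q\|_{n,\nu}^2=\|q\|_n^2+\nu\|q\|_{\mathcal H}^2 .
$$
Write $q=\Pi_jq+(q-\Pi_jq)$. Then (A.1) and (A.3) give $\|q\|_\infty\le C\sqrt k\|q\|_\nu$, so (A.5) applies to the unit ball of $\|\cdot\|_\nu$. On a regular sample, the same splitting and (A.4) give $\|q\|_\nu\le C\|q\|_{n,\nu}$.

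Let $g_0$ solve the population version of (1), and put $\gamma_0=1+g_0$. Equivalently,
$$
E\delta(\gamma_0-\omega)q=-\nu\langle g_0,q\rangle_{\mathcal H}\qquad(q\in\mathcal H). \tag{B.1}
$$
Since $\|g_0\|_\nu^2=E(1-\delta)g_0$, we have $\|g_0\|_\nu\le C$ and $\|\gamma_0\|_\infty\le C\sqrt k$. Subtracting the equations for $g$ and $g_0$ gives
$$
\langle g-g_0,q\rangle_{n,\nu}=(\mathbb P_n-E)(1-\delta\gamma_0)q .
$$
Take $q=g-g_0$. On a regular sample, $\|g-g_0\|_{n,\nu}\le CZ(1-\delta\gamma_0)$. On any sample, $\|g-g_0\|_{n,\nu}\le C\sqrt{k/\nu}$, because $\|q\|_\infty\le C\|q\|_{\mathcal H}$. Therefore $E\|g-g_0\|_{n,\nu}^2\to0$, and $E\nu\|g\|_{\mathcal H}^2\le C$.

Equation (1) with $q=m$ yields
$$
\hat\theta_I=\mathbb P_n\eta_0+\mathbb P_n\delta(g-g_0)\varepsilon-\nu\langle g,m\rangle_{\mathcal H},\qquad \eta_0=m+\delta\gamma_0\varepsilon .
$$
The function $g$ does not depend on the outcomes, so
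$$
nE(\hat\theta_I-\mathbb P_n\eta_0)^2\le2E\|g-g_0\|_n^2+C\lambda\to0. \tag{B.2}
$$
Also $E\eta_0=\theta$ and $\operatorname{Var}(\eta_0)=\operatorname{Var}(m)+E\delta v\gamma_0^2\le C$.

**Upper bound in Theorem 1.** Put $t=v_-+v_+$. For $v\in[v_-,v_+]$ we have $4\kappa v(t-v)\ge4\kappa v_-v_+=t^2$. The quadratic form $(t-v)\gamma_0^2-t\gamma_0\omega+\kappa v\omega^2$ is therefore nonnegative, that is,
$$
v\gamma_0^2\le\kappa v\omega^2+t\gamma_0(\gamma_0-\omega).
$$
By (B.1) with $q=\gamma_0$,
$$
E\delta\gamma_0(\gamma_0-\omega)=-\nu\langle g_0,1+g_0\rangle_{\mathcal H}\le\nu\|1\|_{\mathcal H}^2/4.
$$
Thus $E\delta v\gamma_0^2\le\kappa E(v/\pi)+o(1)$, and
$$
\operatorname{Var}(\eta_0)\le\kappa\sigma^2+o(1). \tag{B.3}
$$
Since $\sigma^2\ge v_-$, (B.2) and (B.3) prove the upper bound.

**Proof of Theorem 2(iii).** By (B.1) with $q=1$, $E\delta\gamma_0\to1$. Hence $\operatorname{Var}(\eta_0)\ge v_-(E\delta\gamma_0)^2$ stays away from zero. Since $|\eta_0|\le C\sqrt k=o(\sqrt n)$, the Berry–Esseen theorem and (B.2) give uniform asymptotic normality of $\sqrt n(\hat\theta_I-\theta)/\operatorname{Var}(\eta_0)^{1/2}$.

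The sample variance of $\eta_0$ is uniformly consistent, because $E\eta_0^4/n\le Ck/n$. The Sobolev ball is equicontinuous, so Hoeffding's inequality gives $\|\check m-m\|_\infty\to0$ in probability. Consequently
$$
\hat\eta-\eta_0=(1-\delta\gamma)(\check m-m)+\delta(g-g_0)\varepsilon
$$
has empirical mean square $o_p(1)$. It follows that $n\hat V-\operatorname{Var}(\eta_0)\to0$ in probability, which proves (iii).

**Lower bound in Theorem 1, and Theorem 2(ii).** Let $X$ be uniform, $m\equiv\theta$ and $Y\in\{-1,0,1\}$. Given $x$, the observed data have the law
$$
\begin{aligned}
P(\delta=0)&=1-\pi,\\
P(\delta=1,Y=\pm1)&=\{\pi v+\pi(\theta^2\pm\theta)\}/2,\\
P(\delta=1,Y=0)&=\pi(1-\theta^2)-\pi v .
\end{aligned}\tag{B.4}
$$
For a small $t_0>0$, these are probabilities whenever $|\theta|\le t_0$ and $v\in[v_-,v_+]$. They are affine in $(\pi,\pi v)$.

Divide $[0,1]^d$ into $k$ equal cubes. Independently on each cube, take $v=v_+$ with probability $v_-/(v_-+v_+)$, and $v=v_-$ otherwise. Put $\pi=v/v_+\ge c$. Every resulting distribution belongs to $\mathcal P$ and has $\sigma^2=v_+$. Averaging (B.4) over the choice gives the same law with parameters
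$$
\bar\pi=\frac{2v_-}{v_-+v_+},\qquad \bar v=\frac{v_-+v_+}{2}.
$$
Call this law $\bar P_\theta$.

Two observations share a cube with probability at most $n^2/k$. So the mixture law of the sample is within $n^2/k$ of $\bar P_\theta^{\,n}$ in total variation. Let $k\to\infty$ with $n$ fixed. For any bounded loss, the maximal risk over $\{P\in\mathcal P:\sigma^2=v_+\}$ is then at least the maximal risk over $\{\bar P_\theta:|\theta|\le t_0\}$. This covers squared error, since truncating an estimator to $[-1,1]$ cannot increase that loss.

The family $\bar P_\theta$ is a smooth multinomial family. Its Fisher information at zero is $\bar\pi/\bar v=1/(\kappa v_+)$. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the lower limit of the maximal risk of $\sqrt n(\hat\theta-\theta)$ under a symmetric bowl-shaped loss is at least the expected loss of $N(0,\kappa v_+)$.

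Squared error gives the lower bound in Theorem 1. The loss $1\{|\cdot|>z\sqrt{v_+}\}$ gives the inequality in Theorem 2(ii). Equality for $\hat\theta_I$ follows from its uniform asymptotic normality and (B.3).

**Proof of Theorem 2(i).** Take $\theta=0$ and $v\equiv v_+$ in (B.4). Bisect each of the $k$ cubes. Use independent fair coins to assign $\pi=c$ to one half and $\pi=1$ to the other. Every resulting distribution has $\sigma^2=v_+(1+c)/(2c)$.

As $k\to\infty$, the mixture converges in total variation to the law of a sample with $\pi\equiv(1+c)/2$. That distribution is in $\mathcal P$ and has $\sigma^2=2v_+/(1+c)$. The two values have ratio $(1+c)^2/(4c)$, so $\hat\sigma^2$ cannot be within a factor less than $(1+c)/(2\sqrt c)$ of both. The two error probabilities therefore sum to at least $1-n^2/k$ for every $k$. ∎

### C. Lower bounds in Theorems 3 and 4

Since $v_-\le\sigma^2\le1+1/c$, it suffices here and in Appendix D to bound the supremum of $nE(\hat\theta-\theta)^2-\sigma^2$.

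**The prior.** Consider the natural exponential family on $\{-1,0,1\}$ generated by the symmetric law with variance $(v_-+v_+)/2$. Parametrize it by its mean $\theta$, and write $v_0=v_0(\theta)$ for its variance. Its score is $(y-\theta)/v_0$.

Fix a smooth function $\varphi$ with compact support in $(0,1)^d$ such that $|\varphi|\le1$, $\int\varphi=0$ and $\phi=\int\varphi^2>0$. Divide $[0,1]^d$ into $k$ equal cubes, and let $\varphi_Q$ be $\varphi$ transported to the cube $Q$. Put $b=\sum_Q\xi_Q\varphi_Q$, where the $\xi_Q$ are independent fair signs. Use (B.4) with uniform $X$ and
$$
\pi=\frac{1+\alpha b}{2},\qquad \pi v=\frac{v_0(1+\beta b)}{2},\qquad \alpha=\alpha_0k^{-s/d},\qquad 8\alpha\le\beta\le\beta_0,\qquad|\theta|\le t_0 .
$$
Derivatives of $\omega-2$ of order $i$ are bounded by $C\alpha k^{i/d}$. Interpolation gives $\|\omega-2\|_{W_2^s}\le C\alpha_0$. Hence all these distributions belong to $\mathcal P_s$ when $\alpha_0$, $\beta_0$ and $t_0$ are small constants.

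Since $(1+x)^{-2}\le1-2x+4x^2$ for $|x|\le1/8$,
$$
\sigma^2=2v_0\int\frac{1+\beta b}{(1+\alpha b)^2}\le2v_0(1-2\phi\alpha\beta+8\phi\alpha^2)\le2v_0(1-\phi\alpha\beta). \tag{C.1}
$$
Write $\mu=n/k$. Constants $C$ below do not depend on $k$, $\alpha$ or $\beta$.

**Lemma 1.** *If $\mu\beta^2\le1$, the Fisher information for $\theta$ in the sample, after mixing over the signs, satisfies*
$$
I_n(\theta)\le\frac{n}{2v_0}+Cn\mu\beta^4 .
$$

*Proof.* Let $p_\theta$ be the law (B.4) with $\pi=1/2$ and $v=v_0(\theta)$. Let $E_0$ denote expectation under independent sampling from $p_\theta$, given the covariates. A dot denotes $\partial/\partial\theta$.

Because (B.4) is affine in $(\pi,\pi v)$, an observation with $x_i\in Q$ has law $p_\theta(1+\xi_Qh_i)$. Here $h_i$ does not depend on the sign, and $|h_i|,|\dot h_i|\le C\beta$. We take $\beta_0$ small enough that $|h_i|\le1/2$.

Clearly $E_0h_i=0$. The score $G_i=\delta_i(y_i-\theta)/v_0$ of $p_\theta$ is centred under both signs, so $E_0h_iG_i=0$. Differentiating $E_0h_i=0$ now gives $E_0\dot h_i=0$.

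Condition on the covariates, whose law does not involve $\theta$. The cubes are then independent. For a cube with $r$ observations, the mixed likelihood relative to $p_\theta^{\,r}$ is
$$
L=\tfrac12\prod_i(1+h_i)+\tfrac12\prod_i(1-h_i)=\sum_{|T|\text{ even}}\ \prod_{i\in T}h_i .
$$
With $G=\sum_iG_i$, the information in this cube equals
$$
E_0(LG^2)+2E_0(G\dot L)+E_0(\dot L^2/L).
$$

Given the sign, the $G_i$ are independent and centred, with variances $\{1+\beta b(x_i)\}/(2v_0)$. The first term is therefore $r/(2v_0)$. The second vanishes, since every term of $\dot L$ is a product of at least two independent centred factors.

For the third term, the arithmetic–geometric mean inequality gives
$$
L\ge\prod_i(1-h_i^2)^{1/2}\ge e^{-Cr\beta^2}.
$$
The derivatives of the products indexed by different sets $T$ are orthogonal. Hence
$$
E_0\dot L^2\le\sum_{t=2}^r\binom rt t^2(C\beta)^{2t}\le Cr(r-1)\beta^4e^{Cr\beta^2}.
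$$
Finally, $r$ is binomial with parameters $n$ and $1/k$, so
$$
E\{r(r-1)e^{Cr\beta^2}\}\le C\mu^2e^{C'\mu\beta^2}\le C''\mu^2 .
$$
Summing over the $k$ cubes proves the lemma. ∎

**Proof of Theorem 3(i).** We use the weighted van Trees argument of Gill and Levit (1995). We may assume $|\hat\theta|\le1$. Give $\theta$ a fixed continuously differentiable density $\varpi$ on $[-t_0,t_0]$, vanishing at the endpoints and with finite Fisher information. Let $q_\theta$ be the mixed density of the sample, and put
$$
H=\frac{\partial_\theta(2v_0\varpi q_\theta)}{\varpi q_\theta}.
$$
Expectations now include the prior. Integration by parts gives $E\{(\hat\theta-\theta)H\}=E(2v_0)$. By Lemma 1,
$$
EH^2\le E(4v_0^2I_n)+C\le nE(2v_0)+Cn\mu\beta^4+C .
$$
Expand $E(\hat\theta-\theta-H/n)^2\ge0$ and apply (C.1). Whenever $\mu\beta^2\le1$, this gives
$$
\sup_{P\in\mathcal P_s}\{nE_P(\hat\theta-\theta)^2-\sigma^2\}\ge2v_-\phi\,\alpha\beta-C\mu\beta^4-C/n. \tag{C.2}
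$$

Let $M$ be a large constant. In each choice below, $k$ is rounded up to a $d$th power.

If $s\le d/4$, take $\beta=\beta_0$ and $k=Mn^{d/(d-s)}$. Then $\mu\to0$ and $\mu/\alpha\le CM^{s/d-1}$. For large $M$ and then large $n$, the right side of (C.2) is at least a positive multiple of $\alpha\asymp n^{-s/(d-s)}$.

If $s>d/4$, take $\beta=8\alpha$ and $k=Mn^{d/(2s+d)}$. Then $\mu\beta^2\le CM^{-1-2s/d}$. In the same way, the right side is at least a positive multiple of $\alpha^2\asymp n^{-2s/(2s+d)}$. ∎

**Lower bound in Theorem 4.** Fix $\theta=t_0$ and $\beta=\beta_0$, and keep the signs random. Let $\mathcal D=(x_i,\delta_i)_{i\le n}$ and $\hat v_i=E\{v(x_i)\mid\mathcal D\}$. For a linear estimator,
$$
nE\{(\hat\theta-\theta)^2\mid\mathcal D\}=nt_0^2(1-\mathbb P_n\delta\gamma)^2+\mathbb P_n\delta\gamma^2\hat v\ge\Big(\frac1{nt_0^2}+\mathbb P_n\frac{\delta}{\hat v}\Big)^{-1}. \tag{C.3}
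$$
The inequality is Cauchy–Schwarz applied to $1=(1-\mathbb P_n\delta\gamma)+\mathbb P_n\delta\gamma$.

Given the covariates, let $L_\pm$ be the probability functions of the $r_Q$ response indicators in $Q$ under the two signs. The posterior mean of the sign is $\hat\xi_Q=(L_+-L_-)/(L_++L_-)$. Subadditivity of squared Hellinger distance gives
$$
E(\hat\xi_Q^2\mid x_1,\dots,x_n)=\frac12\sum\frac{(L_+-L_-)^2}{L_++L_-}\le\sum\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le Cr_Q\alpha^2 .
$$
Since $v-v_0=v_0(\beta-\alpha)b/(1+\alpha b)$, we have $|\hat v_i-v_0|\le C(|\hat\xi_Q|+\alpha)$ for $x_i\in Q$. Also $E\sum_Qr_Q^2\le n(1+\mu)$. Therefore
$$
E\mathbb P_n(\hat v-v_0)^2\le C(1+\mu)\alpha^2 .
$$

Now $E\mathbb P_n\delta=1/2$, $E\mathbb P_n\delta\hat v=v_0/2$, and
$$
\frac1{\hat v}=\frac{2v_0-\hat v}{v_0^2}+\frac{(\hat v-v_0)^2}{v_0^2\hat v}.
$$
Hence $E\mathbb P_n(\delta/\hat v)\le1/(2v_0)+C(1+\mu)\alpha^2$. By (C.3), Jensen's inequality and (C.1),
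$$
\sup_{P\in\mathcal P_s}\{nE_P(\hat\theta-\theta)^2-\sigma^2\}\ge2v_-\phi\beta_0\alpha-C(1+\mu)\alpha^2-C/n .
$$
Take $k=Mn^{d/(s+d)}$, so that $\mu\alpha\le CM^{-1-s/d}$. For large $M$ and then large $n$, the right side is at least a positive multiple of $\alpha\asymp n^{-s/(s+d)}$. ∎

### D. Upper bounds in Theorems 3 and 4

Assume $\ell\ge2s+d/2$. For now, allow any level $j_0$ such that
$$
n^{d/(2s+d)}\le k=2^{j_0d}\le2^dn^{d/(s+d)}.
$$
We apply (A.5) to the $L_2$ unit ball of $\mathcal V_{j_0}$. Let $\Pi^*$ be the orthogonal projection onto $\mathcal V_{j_0}$ in $L_2(\pi f)$, and define
$$
p=\Pi^*(v\omega),\qquad\chi=v\omega-p,\qquad u=\pi f\chi .
$$
Then $E\delta\chi q=\langle u,q\rangle=0$ for every $q\in\mathcal V_{j_0}$.

Applying (A.3) cube by cube shows that $\Pi_{j_0}$, $\Pi^*$ and least squares fitting on a regular subsample each increase the supremum norm by at most a constant factor. In particular, $p$, $\chi$ and $u$ are bounded.

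**Lemma 2.** *Let the halves have sizes $N_1$ and $N_2$. For $t=1,2$, let $w_t$ be a random function independent of half $t$, with $E\|w_t\|^2<\infty$. The weighted average $\hat\theta$ of the two values of (4) satisfies*
$$
nE(\hat\theta-\theta)^2-\sigma^2\le\sum_{t=1}^2\frac{N_t}{n}\Big\{2\langle u,Ew_t-\omega\rangle+C_*\big(k/n+k^{-2s/d}+E\|w_t\|^2\big)\Big\},
$$
*where $C_*$ depends only on the constants of the model.*

*Proof.* Fix a half, drop its index, and let $\mathcal E$ be the event that it is regular. Put $\Delta^2=k/n+k^{-2s/d}+E\|w\|^2$.

*Step 1: the weights.* On $\mathcal E$ there is a unique $g\in\mathcal V_{j_0}$ such that $\gamma=w+g$ satisfies
$$
\mathbb P_N\delta\gamma q=\mathbb P_Nq\qquad(q\in\mathcal V_{j_0}). \tag{D.1}
$$
By the normal equations for $\hat m$, the value (4) equals $\mathbb P_N\delta\gamma y$. Let $e=g-\Pi_{j_0}\omega$. Taking $q=e$ in (D.1) gives
$$
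\|e\|_N^2=\mathbb P_N(1-\delta\omega)e+\mathbb P_N\delta(\omega-\Pi_{j_0}\omega-w)e .
$$
On $\mathcal E$ it follows that
$$
\|e\|+\|e\|_N\le C\{Z(1-\delta\omega)+\|\omega-\Pi_{j_0}\omega\|_N+\|w\|_N\}.
$$
By (A.2) and (A.5),
$$
E\,1_{\mathcal E}\big(\|e\|^2+\|\gamma-\omega\|_N^2\big)\le C\Delta^2. \tag{D.2}
$$

*Step 2: the remainder.* Write the difference between (4) and $\mathbb P_N(m+\delta\omega\varepsilon)$ as $A+B$, where
$$
A=1_{\mathcal E}\mathbb P_N\delta(\gamma-\omega)\varepsilon .
$$
The weights do not depend on the outcomes in this half, so (D.2) gives $nEA^2\le C\Delta^2$.

Off $\mathcal E$, the term $B$ is bounded. On $\mathcal E$, (D.1) gives, with $r=m-\Pi_{j_0}m$,
$$
B=\mathbb P_N(\delta\gamma-1)m=\mathbb P_N\delta(\gamma-\omega)r+\mathbb P_N(\delta\omega-1)r .
$$
The last average is centred. Using (A.1), (A.4), (D.2) and $\Delta\ge n^{-1/2}$, we obtain
$$
(nEB^2)^{1/2}\le C\sqrt n\,k^{-\ell/d}\Delta .
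$$
Our conditions on $k$ and $\ell$ imply $\sqrt n\,k^{-\ell/d}\le k^{-s/d}\le\min(1,\Delta)$. Thus both $(nEB^2)^{1/2}$ and $nEB^2$ are at most $C\Delta^2$.

*Step 3: the cross term.* Condition on the other half and on the $(x_i,\delta_i)$ in this half. This gives
$$
nE\{(\tilde\theta-\theta)A\}=E\{1_{\mathcal E}\mathbb P_N\delta v\omega(\gamma-\omega)\}.
$$
Write $v\omega=p+\chi$ and use (D.1) with $q=p$. On $\mathcal E$,
$$
\mathbb P_N\delta v\omega(\gamma-\omega)=\mathbb P_N(1-\delta\omega)p+\mathbb P_N\delta\chi(w-\omega+\Pi_{j_0}\omega)+\mathbb P_N\delta\chi e .
$$
Without the indicator, the first two terms have total expectation $\langle u,Ew-\omega\rangle$. The indicator changes this by at most $C(1+\Delta)P(\mathcal E^c)^{1/2}\le C\Delta^2$. The third term is at most $Z(\delta\chi)\|e\|$, whose expectation on $\mathcal E$ is at most $C\Delta^2$ by (A.5) and (D.2). Hence
$$
nE\{(\tilde\theta-\theta)A\}\le\langle u,Ew-\omega\rangle+C\Delta^2 .
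$$

Finally, expand the square of
$$
\hat\theta-\theta=(\tilde\theta-\theta)+\sum_t(N_t/n)(A_t+B_t).
$$
Steps 2 and 3, together with $n|E(\tilde\theta-\theta)B_t|\le\sigma(nEB_t^2)^{1/2}$, prove the lemma. ∎

**Upper bound in Theorem 4.** Take $w_1=w_2=0$ and $k\asymp n^{d/(s+d)}$. Regularity depends only on the $(x_i,\delta_i)$, so the estimator is linear. Moreover,
$$
|\langle u,\omega\rangle|=|\langle u,\omega-\Pi_{j_0}\omega\rangle|\le Ck^{-s/d}.
$$
Lemma 2 bounds the excess risk by $C(k^{-s/d}+k/n)\le Cn^{-s/(s+d)}$. ∎

**Proof of Theorem 3(ii).** Take $j_0$, $J$ and $w$ as in Section 2.2, with $\tau\le\min\{1,1/(4C_*)\}$. We have $k^{-2s/d}\le n^{-2s/(2s+d)}\le\rho_n$ and $k/n\le C\rho_n$. In particular, $\tau_j\le\tau$ for $j>j_0$.

We first bound the pilot fits. Let $\hat q$ be the least squares fit of a bounded response $T$ whose regression function among respondents is $\zeta_T$. On a regular subsample, the normal equations give
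$$
\|\hat q-\Pi^*\zeta_T\|\le CZ\{\delta(T-\Pi^*\zeta_T)\}.
$$
Therefore
$$
E\|\hat q-\Pi^*\zeta_T\|^2\le Ck/n. \tag{D.3}
$$
With $T=y$, this and (A.1) give $E\|\tilde m-m\|^2\le C\rho_n$. Step 1 of Lemma 2 with $w=0$ gives $E\|\tilde\omega-\omega\|^2\le C\rho_n$.

The fit $\tilde m$ is bounded. So is $\tilde\omega$, because on each cube of a regular subsample
$$
\sup_Q\tilde\omega^2\le Ck\,\mathbb P_N\delta\tilde\omega^21_Q=Ck\,\mathbb P_N\tilde\omega1_Q\le C\sup_Q|\tilde\omega| .
$$
Thus $S$ and $\tilde p$ are bounded. Given the first part, the regression function of $S$ is $\zeta=\tilde\omega\{v+(m-\tilde m)^2\}$, and $E\|\zeta-v\omega\|^2\le C\rho_n$. Applying (D.3) to $S$ gives $E\|\tilde p-p\|^2\le C\rho_n$. Consequently,
$$
\tilde u=\pi f(\zeta-\tilde p)\qquad\text{satisfies}\qquad E\|\tilde u-u\|^2\le C\rho_n. \tag{D.4}
$$

All sums below run over $j_0<j\le J$. Given the first two parts, the function $w$ in (3) has mean $-\sum\tau_jD_j\tilde u$. The $D_j$ have orthogonal ranges, and $\|D_j(x,\cdot)\|^2\le C2^{jd}$ by (A.3). So the integrated conditional variance of $w$ is at most
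$$
\frac Cn\sum\tau_j^22^{jd}\le\frac{C}{n\rho_n^2}\sum2^{j(d-4s)} .
$$
The last sum is $O(\rho_n^{4-d/s})$ if $s<d/4$, $O(\log n)$ if $s=d/4$, and $O(k\rho_n^2)$ if $s>d/4$. By the definition of $\rho_n$, the integrated variance is $O(\rho_n)$ in each case.

Put $U=\sum\tau_j\|D_ju\|^2$. Using (D.4),
$$
2\langle u,Ew\rangle=-2U-2E\sum\tau_j\langle D_ju,D_j(\tilde u-u)\rangle\le-U+C\rho_n, \tag{D.5}
$$
$$
C_*E\|w\|^2\le2C_*\tau U+C\rho_n\le U/2+C\rho_n. \tag{D.6}
$$
Since $\Pi_{j_0}u=0$,
$$
\begin{aligned}
-2\langle u,\omega\rangle
&=-2\sum\langle D_ju,D_j\omega\rangle-2\langle u,\omega-\Pi_J\omega\rangle\\
&\le\frac U2+\frac{2\rho_n}{\tau}\sum2^{2js}\|D_j\omega\|^2+C2^{-Js}\le\frac U2+C\rho_n ,
\end{aligned}\tag{D.7}
$$
where we used (A.2) and the choice of $J$. The terms in $U$ cancel when (D.5)–(D.7) are added. Lemma 2 now gives $nE(\hat\theta_C-\theta)^2-\sigma^2\le C\rho_n$. ∎
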